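# Approximate learning of linear combinations of product terms: worst-case tensor decomposition in quasi-polynomial time and size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of learning a function $F$ on $\{0,\ldots,d-1\}^n$ that is a sum of $r$ product terms, each a product of $n$ arbitrary functions of one variable, by a hypothesis of the same form. This is tensor decomposition with unbounded order and rank. The target is given as a tensor train, by a black box for its multilinear form, or by function value and improper equivalence queries. Over the real or complex numbers, we find a sum of $(nd)^{O(\log(2r/\varepsilon))}$ product terms within Euclidean distance $\varepsilon\|F\|$ of $F$, in quasi-polynomial time in the exact arithmetic model. No assumption is made on genericity, conditioning or the size of the coefficients. For an arbitrary tensor train, the error exceeds the average error of the best rank-$r$ approximations of its flattenings by at most $\varepsilon\|F\|$. For this benchmark, $(nd)^{\Omega(\log(1/\varepsilon))}$ terms can be necessary. For bounded functions under the uniform distribution, we obtain an agnostic learning algorithm of quasi-polynomial time and hypothesis size that uses function value queries only. Over $\mathrm{GF}(q)$, a randomized version of the method finds an exact decomposition with at most $3r^{3q\log d}$ terms, in polynomial time when $q$ and $d$ are fixed.

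## 1. Introduction

We consider the problem of learning a function that is a sum of a small number of *product terms*,

$$F(x_1,\ldots,x_n)=\sum_{t=1}^{r}f_{t,1}(x_1)f_{t,2}(x_2)\cdots f_{t,n}(x_n),$$

where each variable takes $d$ values and the factors $f_{t,i}$ are arbitrary. The learner must output a sum of product terms. In other language, $F$ is a tensor of order $n$ and rank at most $r$, or a set-multilinear depth-3 circuit with top fan-in $r$.

Our starting point is the work of Nakamura and Abe [17], who asked how much the value of a weighted sum reveals about its terms. For Boolean variables and factors in $\{1,x_i\}$, they recover the terms from function value queries. This takes polynomial time for nonnegative weights and $n^{O(\log r)}$ queries for arbitrary weights. With equivalence queries they also handle unate terms with nonnegative weights, and Schapire and Sellie [20] handle monotone terms with arbitrary weights in polynomial time. In all these cases the terms belong to one fixed basis, so the function determines them.

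For arbitrary factors there is no such basis. Beimel et al. [3] showed that $F$ is still learnable in polynomial time, but their hypothesis is an automaton, which does not exhibit any terms. Finding the fewest terms is NP-hard [13], and the best approximation with $r$ terms need not exist, since large terms can nearly cancel [10]. Efficient algorithms are known for generic or randomly perturbed factors (see, e.g., [7]). For worst-case targets, all the algorithms we know of take time exponential in a power of $r$, or output a number of terms exponential in $n$.

In this paper we show that both exponentials can be avoided. Over $\mathbb R$ or $\mathbb C$, every sum of $r$ product terms can be approximated to relative error $\varepsilon$ by

$$(nd)^{O(\log(2r/\varepsilon))}$$

product terms, found in a comparable number of arithmetic operations (Theorem 3.2 and Corollary 3.1). The algorithm starts from the automaton, or *tensor train*, and is deterministic from there on.

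The algorithm also gives a structural result. A *flattening* of $F$ is the matrix obtained by dividing the variables into row variables and column variables. The singular values of the flattenings give the standard lower bound on the error of any approximation with $r$ terms. We prove a converse for every tensor: quasi-polynomially many terms attain the average of these lower bounds, up to $\varepsilon\|F\|$. In this sense the Eckart–Young theorem extends to tensors of any order. For this converse, the exponent $\log(1/\varepsilon)$ is optimal up to a constant factor (Theorem 3.3).

The main step is an inverse theorem. Let $N(F)$ be the sum of the fourth powers of the singular values of a flattening, averaged over all flattenings. If $\|F\|\le1$, a greedy procedure finds a product term of norm one whose correlation with $F$ is at least $(N(F)/2)^{O(\log nd)}$ (Theorem 3.1). The quantity $N$ is not new. It is the acceptance probability of the product test analyzed by Harrow and Montanaro [12], and the fourth power of the swap norm of Bhangale et al. [4].

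The method has two extensions. If $|F|\le1$ everywhere and error is measured under the uniform distribution, function value queries alone suffice, and $F$ need not have low rank (Theorem 3.4). Over $\mathrm{GF}(q)$, replacing $N$ by a probability of nonvanishing yields an *exact* decomposition with at most $3r^{3q\log d}$ terms (Theorem 4.1). We compare these results with earlier ones in Section 5.

## 2. Preliminaries

Let $K$ be a field, $d\ge2$, $\Sigma=\{0,\ldots,d-1\}$ and $[n]=\{1,\ldots,n\}$. We identify functions $\Sigma\to K$ with vectors in $K^d$, and write $e\cdot v=\sum_a e(a)v(a)$. A function $F:\Sigma^n\to K$ has *order* $n$; a function of order $0$ is a scalar. A *product term*, or simply a *term*, is a function $f_1(x_1)\cdots f_n(x_n)$. The *rank* of $F$ is the least number of terms whose sum is $F$.

For $e\in K^d$, let $F[e]=\sum_a e(a)F(a,\cdot)$, a function of order $n-1$. Repeating this operation gives the multilinear form $F[e_1,\ldots,e_n]$. For $S\subseteq[n]$, the flattening $F_S$ is the matrix of values of $F$ whose rows are indexed by assignments to $S$ and whose columns are indexed by assignments to the other variables. Its matrix rank is at most the rank of $F$.

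A *train* of width $w$ is a representation

$$F(x)=A_1(x_1)A_2(x_2)\cdots A_n(x_n)$$

by matrices with at most $w$ rows and columns, the first being a row and the last a column. A sum of $s$ terms is a train of width $s$, and widths add when functions are added. By Gaussian elimination, one can test a train for zero and convert a nonzero train into a *reduced* one. This means that, for every $i$, the entries of $A_{i+1}(x_{i+1})\cdots A_n(x_n)$ form a basis of the row space of $F_{[i]}$.

A *function value query* returns $F(x)$. An *equivalence query* confirms a hypothesis or returns a point where it is wrong. We use the following known result.

**Fact 2.1** ([3, 15]). *If $F$ has rank at most $r$, a train for $F$ can be computed in time polynomial in $n,d,r$ in either of the following ways:*

1. *from function value queries and equivalence queries whose hypotheses are multiplicity automata;*
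2. *with high probability, from a black box evaluating $F[e_1,\ldots,e_n]$, with arguments in an extension field if $K$ is small.*

Function value queries alone cannot achieve this, because a single term may be nonzero at only one point [17, Section 3.4].

Over $\mathbb C$, let $\langle F,G\rangle=\sum_xF(x)\overline{G(x)}$ and $\|F\|^2=\langle F,F\rangle$. Let $s_1(M)\ge s_2(M)\ge\cdots$ be the singular values of a matrix $M$. For a uniformly random $S\subseteq[n]$, define

$$N(F)=\mathbb E_S\sum_j s_j(F_S)^4,\qquad \Delta_r(F)=\mathbb E_S\Big(\sum_{j>r}s_j(F_S)^2\Big)^{1/2}.$$

We have $0<N(F)\le\|F\|^4$ for $F\ne0$, and $N(z)=|z|^4$ for a scalar $z$. By the Eckart–Young theorem,

$$\Delta_r(F)\le\|F-G\|\quad\text{for every }G\text{ of rank at most }r.\tag{1}$$

Over $\mathbb R$ and $\mathbb C$, time is measured in the exact arithmetic model. Arithmetic operations, comparisons and roots have unit cost, and diagonalizing a Hermitian matrix counts as a polynomial-time operation. We do not analyze bit complexity. We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm.

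## 3. The case with real or complex coefficients

### 3.1. Finding one term

In this section we show how to find a term that correlates with a given function.

A naive algorithm replaces $F$ by $F[e]$, for a unit vector $e$ maximizing $\|F[e]\|$, and repeats. It can fail badly. Let $F$ be the normalized indicator of the Boolean strings with $n/2$ ones. At every step a coordinate vector is optimal, so the algorithm may end with the indicator of one string, whose correlation with $F$ is exponentially small. Yet the normalized constant function has correlation of order $n^{-1/4}$.

We use a different criterion. Put

$$\gamma=\frac1{100\lceil\ln(6nd)\rceil},\qquad \Psi(F)=\frac{N(F)^{(1+\gamma)/2}}{\|F\|^2},\qquad \Psi(0)=0.$$

The value of $\gamma$ stays fixed as variables are removed. For a scalar $z$ we have $\Psi(z)=|z|^{2\gamma}$. It therefore suffices to remove each variable while losing very little of $\Psi$.

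To describe the choices of $e$, we express $N$ as a moment. Let $F\ne0$ have order $m$, where $1\le m\le n$, and let $g_1,\ldots,g_m$ be independent standard complex Gaussian vectors in $\mathbb C^d$. Such a vector satisfies

$$\mathbb E\,g(a)g(b)\overline{g(a')g(b')}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}.$$

Expand $|F[g_1,\ldots,g_m]|^4$ and apply this identity to each $g_i$. Choosing the second summand exactly for $i\in S$ contributes $\operatorname{tr}(F_SF_S^*)^2$. Hence

$$N(F)=2^{-m}\,\mathbb E\,|F[g_1,\ldots,g_m]|^4.\tag{2}$$

Define the random vector $v\in\mathbb C^d$ by $F[e,g_2,\ldots,g_m]=e\cdot v$ for all $e$. Since $\mathbb E_{g_1}|g_1\cdot v|^4=2\|v\|^4$, we have

$$N(F)=2^{1-m}\,\mathbb E\|v\|^4,\qquad N(F[e])=2^{1-m}\,\mathbb E|e\cdot v|^4.$$

Reweight the distribution of $v$ in proportion to $\|v\|^4$, and let $u=v/\|v\|$ under the new distribution. Then

$$N(F[e])=N(F)\,\mathbb E|e\cdot u|^4.\tag{3}$$

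The Hermitian form $\sigma(e)=\mathbb E|e\cdot u|^2$ has trace one. Let $b_1,\ldots,b_d$ be an orthonormal basis diagonalizing it, and let $\sigma_j=\sigma(b_j)$. The *candidates* for $F$ are the vectors $b_j$ and the normalizations of

$$\sqrt{\sigma_k}\,b_j+\omega\sqrt{\sigma_j}\,b_k\qquad(j<k,\ \ \sigma_j\sigma_k>0,\ \ \omega^4=1).\tag{4}$$

There are $O(d^2)$ candidates. Procedure Find-term (Fig. 1) tries all of them.

```
procedure Find-term(F) return(e_1, ..., e_n)
F: a nonzero train of order n
begin
  for i := 1 to n
    e_i := a candidate e for F that maximizes Ψ(F[e])
    F := F[e_i]
  end for
  return(e_1, ..., e_n)
end
```

Fig. 1. Procedure Find-term.

**Theorem 3.1.** *Let $F:\Sigma^n\to\mathbb C$ satisfy $0<\|F\|\le1$. Procedure Find-term returns unit vectors $e_1,\ldots,e_n\in\mathbb C^d$ such that*

$$|F[e_1,\ldots,e_n]|^2\ge\big(N(F)/2\big)^{1/\gamma}.$$

*If $F$ is given as a train of width $w$, it runs in time polynomial in $n,d,w$.*

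**Proof.** We first deduce the inequality from the following claim.

**Claim 3.1.** *Every nonzero $F$ of order between $1$ and $n$ has a candidate $e$ with $\Psi(F[e])\ge(1-\frac1{2n})\Psi(F)$.*

Let $z=F[e_1,\ldots,e_n]$. Applying the claim $n$ times gives

$$|z|^{2\gamma}=\Psi(z)\ge\tfrac12\Psi(F)\ge\tfrac12N(F),$$

where the last step uses $\|F\|\le1$ and $N(F)\le1$. This is the required inequality.

**Proof of Claim 3.1.** For any vector $e$, put

$$h(e)=\big(\mathbb E|e\cdot u|^4\big)^{1/2},\qquad \beta(e)=\|F[e]\|^2/\|F\|^2.$$

Both functions are homogeneous of degree two. Moreover, $h(e)\ge\sigma(e)$, and $\beta$ is a nonnegative Hermitian form with $\sum_j\beta(b_j)=1$. By (3), it suffices to find a candidate with

$$h(e)>0\quad\text{and}\quad h(e)^{1+\gamma}\ge\big(1-\tfrac1{2n}\big)\beta(e).$$

We construct a list of candidates $e$, with repetitions allowed, each having $h(e)>0$ and a positive weight $\lambda_e$, such that

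$$\sum_e\lambda_e\beta(e)\le1,\qquad \sum_e\lambda_eh(e)^{1+\gamma}\ge1-\frac1{2n}.\tag{5}$$

Some member of the list then has the required property.

First, put each $b_j$ with $\sigma_j>0$ on the list, with weight $\sigma_j$.

Next, let $\tau=1/(6nd)$, and call a pair $j<k$ *large* if $\sigma_j,\sigma_k\ge\tau$. For a large pair, consider six vectors: the four in (4), together with $\sqrt{2\sigma_k}\,b_j$ and $\sqrt{2\sigma_j}\,b_k$. Group them into three couples by matching $\omega$ with $-\omega$ and matching the last two vectors. Every couple $f,f'$ satisfies

$$\tfrac12\big(\beta(f)+\beta(f')\big)=\sigma_k\beta(b_j)+\sigma_j\beta(b_k).\tag{6}$$

For the first two couples this is the parallelogram law, and for the third it is immediate.

Let $X=\sqrt{\sigma_k}\,(b_j\cdot u)$ and $Y=\sqrt{\sigma_j}\,(b_k\cdot u)$. Then $\mathbb E|X|^2=\mathbb E|Y|^2=\sigma_j\sigma_k$ and $\mathbb EX\overline Y=0$. Thus all six vectors have $\sigma(f)=2\sigma_j\sigma_k$. The sum of $|f\cdot u|^4$ over the six vectors is

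$$4|X|^4+4|Y|^4+\sum_{\omega^4=1}|X+\omega Y|^4=8\big(|X|^2+|Y|^2\big)^2,$$

whose expectation is at least $8(2\sigma_j\sigma_k)^2$. Therefore one of the six vectors, say $f$, has $h(f)\ge\sqrt{4/3}\cdot2\sigma_j\sigma_k$. Its partner $f'$ has $h(f')\ge\sigma(f')=2\sigma_j\sigma_k$, so

$$\tfrac12\big(h(f)+h(f')\big)\ge1.07\cdot2\sigma_j\sigma_k.\tag{7}$$

Put $f/\|f\|$ and $f'/\|f'\|$ on the list, with weights $\|f\|^2/2$ and $\|f'\|^2/2$. Doing this for every large pair completes the list.

By (6), the first sum in (5) is at most $\sum_j\beta(b_j)\sum_k\sigma_k=1$.

For the second sum, put

$$\pi=\sum_{j<k}2\sigma_j\sigma_k=1-\sum_j\sigma_j^2,\qquad \pi'=\sum_{j<k\text{ large}}2\sigma_j\sigma_k.$$

The $\sigma_j$ smaller than $\tau$ have total at most $d\tau$, so $\pi-\pi'\le2d\tau$. For $0<t\le1$ we have $t^\gamma\ge1+\gamma\ln t\ge1-\gamma(1-t)/t$. The vectors put on the list first thus contribute at least

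$$\sum_j\sigma_j^{2+\gamma}\ge\sum_j\big(\sigma_j^2-\gamma\sigma_j(1-\sigma_j)\big)=1-(1+\gamma)\pi.$$

A unit vector $e$ coming from a large pair lies in the span of $b_j$ and $b_k$. Hence $h(e)\ge\sigma(e)\ge\tau$, and $h(e)^\gamma\ge\tau^\gamma\ge0.99$. By (7), the large pairs contribute at least $0.99\cdot1.07\,\pi'\ge1.05\,\pi'$. Since $\gamma\le0.01$, the total is at least

$$1-1.05(\pi-\pi')\ge1-2.1\,d\tau\ge1-\frac1{2n}.$$

This proves (5) and the claim. □

**Proof of Theorem 3.1** (*continued*). It remains to bound the running time. If $F$ is a train of width $w$, so is $F[e]$. The value $\|F\|^2$ is the product, over $i$, of the matrices $\sum_aA_i(a)\otimes\overline{A_i(a)}$. By (2), $N(F)$ is the product of the matrices

$$\frac12\sum_{a,b}A_i(a)\otimes A_i(b)\otimes\Big(\overline{A_i(a)}\otimes\overline{A_i(b)}+\overline{A_i(b)}\otimes\overline{A_i(a)}\Big),$$

which have at most $w^4$ rows and columns. Replacing the first of them by $A_1(a)\otimes A_1(b)\otimes\overline{A_1(a')}\otimes\overline{A_1(b')}$ gives $2^{1-m}\,\mathbb E\,v(a)v(b)\overline{v(a')v(b')}$. These moments determine

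$$\sigma(e)=\mathbb E\big(\|v\|^2|e\cdot v|^2\big)\big/\,\mathbb E\|v\|^4.$$

Thus the candidates and their values of $\Psi$ are computable in polynomial time. □

### 3.2. An approximate decomposition algorithm

Procedure Decompose (Fig. 2) repeatedly applies Find-term to the part of $F$ not yet accounted for. The outer loop is the usual orthogonal version of matching pursuit [16], with $N$ as the stopping criterion.

```
procedure Decompose(F, r, ε) return(H)
F: a train, scaled so that ‖F‖ = 1
begin
  L := ∅;  H := 0
  while N(F − H) > ε^8 / r
    (e_1, ..., e_n) := Find-term(F − H)
    add the complex conjugate of e_1(x_1)···e_n(x_n) to L
    H := the orthogonal projection of F on the span of L
  end while
  return(H), written as a linear combination of L
end
```

Fig. 2. Procedure Decompose.

**Theorem 3.2.** *Let $F:\Sigma^n\to\mathbb C$ be given as a train of width $w$, and let $r\ge1$ and $0<\varepsilon\le1$. Procedure Decompose returns a sum $H$ of at most*

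$$s=(2r/\varepsilon^8)^{1/\gamma}=(nd)^{O(\log(2r/\varepsilon))}$$

*terms such that*

$$\|F-H\|\le\Delta_r(F)+\varepsilon\|F\|.$$

*In particular, $\|F-H\|\le\|F-G\|+\varepsilon\|F\|$ for every $G$ of rank at most $r$. The procedure is deterministic and runs in time polynomial in $w$ and $s$. If $F$ is real, the same error is attained by $(n+1)s$ terms with real factors.*

**Proof.** If $F=0$, return $0$. Otherwise we may assume $\|F\|=1$. Write $R=F-H$. Since $H$ is an orthogonal projection of $F$, we always have $\|R\|\le1$ and $\langle R,F\rangle=\|R\|^2$.

The term $p$ added in an iteration has norm one, and $|\langle R,p\rangle|^2\ge1/s$ by Theorem 3.1. The new span contains $H+\langle R,p\rangle p$, so $\|R\|^2$ decreases by at least $1/s$. There are therefore at most $s$ iterations. Throughout, $R$ is a train of width at most $w+s$, and the projection is found from inner products of trains by solving a linear system. This gives the time bound.

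At termination, $N(R)\le\varepsilon^8/r$. Fix $S\subseteq[n]$, and let $M$ be the singular value decomposition of $F_S$ truncated to rank $r$. Its Frobenius norm is at most one, so its Schatten $4/3$-norm is at most $r^{1/4}$. By Hölder's inequality for Schatten norms,

$$\|R\|^2=\langle R_S,M\rangle+\langle R_S,F_S-M\rangle\le r^{1/4}\Big(\sum_js_j(R_S)^4\Big)^{1/4}+\|R\|\Big(\sum_{j>r}s_j(F_S)^2\Big)^{1/2}.$$

Averaging over $S$ and using the concavity of $t^{1/4}$, we obtain

$$\|R\|^2\le\big(rN(R)\big)^{1/4}+\|R\|\Delta_r(F)\le\varepsilon^2+\|R\|\Delta_r(F).$$

It follows that $\|R\|\le\Delta_r(F)+\varepsilon$. The comparison with $G$ follows from (1).

Finally, if $F$ is real, the real part of $H$ is at least as close to $F$ as $H$ is. Write a term of $H$ as $\prod_j(f_j+\mathrm if_j')$, with $f_j,f_j'$ real. The function $\prod_j(f_j+zf_j')$ is a polynomial of degree at most $n$ in $z$. Its value at $z=\mathrm i$ is thus a linear combination of its values at $z=0,\ldots,n$, which are real terms. Taking the real parts of the coefficients proves the last statement. □

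The competitor $G$ enters the proof only through the ranks of its flattenings. This is why large or nearly cancelling terms cause no difficulty. Combining the theorem with Fact 2.1 gives the learning result.

**Corollary 3.1.** *Let $F$ be a sum of $r$ terms over $\mathbb R$ or $\mathbb C$. With either kind of access in Fact 2.1, one can find a sum $H$ of terms over the same field with $\|F-H\|\le\varepsilon\|F\|$ (with high probability in the black-box case). The running time and the number of terms are $(nd)^{O(\log(2r/\varepsilon))}$. The number of queries is polynomial in $n,d,r$.*

The existence statement also holds for symmetric decompositions, that is, for writing a form as a sum of powers of linear forms.

**Corollary 3.2.** *If $F:\Sigma^n\to\mathbb C$ is symmetric in its variables, some linear combination $H$ of at most $s$ terms of the form $f(x_1)\cdots f(x_n)$ satisfies $\|F-H\|\le\Delta_r(F)+\varepsilon\|F\|$.*

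**Proof.** By Banach's theorem [2], the maximum of $|R[e_1,\ldots,e_n]|$ over unit vectors is attained with $e_1=\cdots=e_n$ when $R$ is symmetric. Use such a maximizer in place of Find-term. The residual remains symmetric, and the analysis of the error and the number of iterations is unchanged. □

### 3.3. A lower bound

We next show that the exponent in Theorem 3.1, and the dependence on $\varepsilon$ in the comparison with $\Delta_r$, have the right order.

**Theorem 3.3.** *Let $k,m\ge1$, $n=2km$, $M=m(d-1)$ and $\varepsilon=4^{-k-1}$. There is a function $F$ of order $n$ and norm one with the following properties.*

1. *$N(F)\ge16^{-k}$, while $|F[e_1,\ldots,e_n]|^2\le M^{-k}$ for all unit vectors $e_i$.*
2. *Every $H$ with $\|F-H\|\le\Delta_1(F)+\varepsilon$ has rank at least $\varepsilon M^k$.*

*For $k\le\sqrt n$ and large $n$, the last quantity is $(nd)^{\Omega(\log(1/\varepsilon))}$.*

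**Proof.** Divide the variables into $k$ blocks, each consisting of $m$ pairs. Consider the assignments in which every block has one pair carrying two equal nonzero values, and has all its other variables zero. There are $M^k$ such assignments. Let $F$ be $M^{-k/2}$ on them and zero elsewhere.

For any $S$, consider the row of $F_S$ indexed by the zero assignment. Its squared norm is the product, over the blocks, of the fraction of pairs disjoint from $S$. This product has expectation $4^{-k}$, so $\mathbb E_S\,s_1(F_S)^2\ge4^{-k}$. Consequently $N(F)\ge16^{-k}$, and

$$\Delta_1(F)=\mathbb E_S\sqrt{1-s_1(F_S)^2}\le1-\tfrac12\,4^{-k}=1-2\varepsilon.$$

Now let $S$ contain exactly one variable of each pair. The nonzero entries of $F_S$ lie in distinct rows and columns, so $F_S$ has $M^k$ singular values equal to $M^{-k/2}$. This gives part 1. It also shows that $\|F-H\|^2\ge1-t/M^k$ whenever $H$ has rank $t$. If $\|F-H\|\le1-\varepsilon$, then $t\ge\varepsilon M^k$, which gives part 2. □

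### 3.4. Extension to learning from function value queries alone

In this section we assume only that $|F(x)|\le1$ for all $x$. All inner products, norms and adjoints on function spaces are now taken with respect to the uniform probability distribution, so that $\|F\|\le1$. Theorem 3.2 is unaffected by this change of scale.

**Theorem 3.4.** *There is a randomized algorithm that, given $r$, $\varepsilon$ and function value queries to any $F:\Sigma^n\to\mathbb C$ with $|F|\le1$, runs in time $(nd)^{O(\log(2r/\varepsilon))}$ and outputs a sum $H$ of terms. With probability at least $0.9$,*

$$\|F-H\|\le\|F-G\|+\varepsilon\quad\text{for every }G\text{ of rank at most }r.$$

**Proof.** We replace $F$ by a train that has nearly the same correlation with every function of low rank. The construction combines column sampling [11] with the successive projections used for tensor trains [18].

**Lemma 3.1.** *For $0<\xi\le1$, one can compute a train $F'$ from function value queries, in time polynomial in $n,d,1/\xi$, such that with probability at least $0.9$ we have $\|F'\|\le2$ and*

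$$|\langle F-F',G\rangle|\le\xi\sqrt{\operatorname{rank}G}\;\|G\|\quad\text{for all }G.$$

**Proof.** Let $\mathcal H_i$ be the space of functions on $\Sigma^i$. Put $\lambda=(\xi/4n)^2$ and $m=\lceil20n/\lambda^2\rceil$. For each $1\le i<n$, draw $m$ independent uniform points $y\in\Sigma^{n-i}$. Let $B_i:\mathbb C^m\to\mathcal H_i$ have the functions $F(\cdot,y)/\sqrt m$ as its columns.

Let $\rho_i=\mathbb E_y\,F(\cdot,y)F(\cdot,y)^*$. The operator $B_iB_i^*$ is an average of $m$ independent operators with mean $\rho_i$ and Frobenius norm at most one. Its expected squared Frobenius distance from $\rho_i$ is thus at most $1/m$. By Markov's inequality, with probability at least $0.95$,

$$\|B_iB_i^*-\rho_i\|_{\rm op}\le\lambda\quad\text{for all }i.$$

Assume this holds, and define

$$Q_i=B_i(B_i^*B_i+\lambda I)^{-1/2},\qquad P_i=Q_iQ_i^*=B_iB_i^*(B_iB_i^*+\lambda I)^{-1}.$$

Both have operator norm at most one. Let $P_i$ act on functions of $n$ variables through the first $i$ variables. The flattening of $(I-P_i)F$ at $[i]$ has squared operator norm

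$$\|(I-P_i)\rho_i(I-P_i)\|_{\rm op}\le\lambda+\max_{t\ge0}\frac{t\lambda^2}{(t+\lambda)^2}\le2\lambda.$$

Put $F''=P_1P_2\cdots P_{n-1}F$. By telescoping,

$$\langle F-F'',G\rangle=\sum_{i=1}^{n-1}\big\langle(I-P_i)F,\ P_{i-1}\cdots P_1G\big\rangle.$$

The function $P_{i-1}\cdots P_1G$ has norm at most $\|G\|$. Its flattening at $[i]$ has rank at most $\operatorname{rank}G$, because the operators act only on row variables. The trace norm of this flattening is therefore at most $\sqrt{\operatorname{rank}G}\,\|G\|$. Hence

$$|\langle F-F'',G\rangle|\le n\sqrt{2\lambda}\sqrt{\operatorname{rank}G}\,\|G\|\le\tfrac\xi2\sqrt{\operatorname{rank}G}\,\|G\|.\tag{8}$$

It remains to approximate $F''$ by an explicit train. Let $Q_0$ be the identity on $\mathbb C$, and let $Q_n:\mathbb C\to\mathcal H_n$ send $1$ to $F$. Put $W_i=(Q_{i-1}^*\otimes I)Q_i$, where $I$ acts on $x_i$. For each value of $x_i$, this is a matrix $W_i(x_i)$ with at most $m$ rows and columns. Multiplying out gives

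$$F''(x)=W_1(x_1)\cdots W_n(x_n).$$

Each operator $W_i$ has norm at most one. If we approximate each within $\xi/4n$ in operator norm, the resulting train $F'$ satisfies

$$\|F'-F''\|\le(1+\xi/4n)^n-1\le\xi/2.$$

Together with (8) and $\|F''\|\le1$, this gives the conclusions of the lemma.

To obtain the approximations, note that $W_i$ is computed from the matrices $B_{i-1}^*B_{i-1}$, $B_i^*B_i$ and $(B_{i-1}^*\otimes I)B_i$, with $Q_0$ and $Q_n$ used directly at the two ends. Up to known factors, each entry is an average of products of at most two values of $F$ or $\overline F$. It can therefore be estimated by sampling. The map $Z\mapsto Z^{-1/2}$ has Lipschitz constant $O(\lambda^{-3/2})$ on Hermitian matrices $Z\succeq\lambda I/2$, so inverse-polynomial accuracy in the entries suffices. By Hoeffding's inequality, polynomially many queries achieve this with probability at least $0.95$. □

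**Proof of Theorem 3.4** (*continued*). Let $\varepsilon'=\varepsilon^2/16$, and let $s$ be the bound of Theorem 3.2 for $r$ and $\varepsilon'$. This bound does not depend on the width of the input. Apply Lemma 3.1 with $\xi=\varepsilon'/\sqrt{s+r}$, and let $H$ be the output of Decompose on $F',r,\varepsilon'$. As $H$ is a projection of $F'$, both $\|H\|$ and $\|F'-H\|$ are at most $2$.

We need only consider $G$ with $\|G\|\le2$, since otherwise the zero function is closer to $F$. Theorem 3.2 gives $\|F'-H\|\le\|F'-G\|+2\varepsilon'$, and hence $\|F'-H\|^2-\|F'-G\|^2\le8\varepsilon'$. The function $H-G$ has rank at most $s+r$ and norm at most $4$. Therefore

$$\|F-H\|^2-\|F-G\|^2=\|F'-H\|^2-\|F'-G\|^2-2\operatorname{Re}\langle F-F',H-G\rangle\le16\varepsilon'=\varepsilon^2.\quad\square$$

## 4. The case of finite fields

In Section 3 we measured a function by the fourth moment of its multilinear form at a random point. Over a finite field we use the probability that the form is nonzero. We also follow all the vectors of a basis at each variable, rather than a single vector, and this makes the decomposition exact.

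**Theorem 4.1.** *Let $K=\mathrm{GF}(q)$ and $c=3q\log d$. Given a train of width $w$ for a function $F$ of rank at most $r$, a randomized algorithm writes $F$ exactly as a sum of at most $3r^c$ terms over $K$, with probability at least $0.9$. It runs in time polynomial in $n,d,q,w,r^c$.*

By Fact 2.1, the train may be replaced by either kind of query access. The time is polynomial for fixed $q$ and $d$, and quasi-polynomial for fixed $q$ and arbitrary $d$.

**Proof.** We prove two lemmas, from which the theorem follows by induction on the variables. For $F$ of order $m$, let

$$\mu(F)=(1-1/q)^{-m}\Pr\big[F[g_1,\ldots,g_m]\ne0\big],$$

where the $g_i$ are independent and uniform in $K^d$. A nonzero term has $\mu=1$, so the union bound gives $\mu(F)\le\operatorname{rank}F$. Define $v$ by $F[e,g_2,\ldots,g_m]=e\cdot v$, as before. Then

$$\mu(F)=(1-1/q)^{1-m}\Pr[v\ne0],\qquad \mu(F[e])=(1-1/q)^{1-m}\Pr[e\cdot v\ne0].$$

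Thus $\mu(F[e])\le\mu(F)$, and by induction $\mu(F)\ge1$ whenever $F\ne0$. For such $F$, let $u$ be distributed as $v$ conditioned on $v\ne0$. The analogue of (3) is

$$\mu(F[e])=\mu(F)\,p(e),\qquad\text{where }p(e)=\Pr[e\cdot u\ne0].\tag{9}$$

**Lemma 4.1.** *For any distribution of a nonzero vector $u\in K^d$, there is a basis $e_1,\ldots,e_d$ with $\sum_jp(e_j)^c\le1$. If $u$ is uniform on a given list, such a basis can be found in expected time polynomial in $d$, $q$ and the length of the list.*

**Proof.** For $z\ne0$, let $\eta(z)$ be the probability that $u$ is not a multiple of $z$. Choose $e$ uniformly subject to $e\cdot z=1$. If $u$ is a multiple of $z$, then $e\cdot u\ne0$; otherwise $e\cdot u$ is uniform in $K$. Hence $1-p(e)$ lies in $[0,\eta(z)]$ and has mean $\eta(z)/q$. With probability at least $1/(2q)$, therefore,

$$p(e)\le1-\eta(z)/(2q).\tag{10}$$

Suppose that $\eta=\eta(z)\le1/2$ for some $z$. Choose $e_1$ with $e_1\cdot z=1$ satisfying (10), and let $e_2,\ldots,e_d$ be a basis of $\{e:e\cdot z=0\}$. The latter vectors have $p(e_j)\le\eta$. Since $c\ge2+\log q+\log d$,

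$$\sum_jp(e_j)^c\le1-\frac\eta{2q}+d\,2^{1-c}\eta\le1.$$

Otherwise $\eta(z)>1/2$ for all $z$. Choose the basis one vector at a time. At each step, take $z\ne0$ orthogonal to the vectors already chosen, and add a vector $e$ with $e\cdot z=1$ satisfying (10). It is independent of its predecessors. Then $\sum_jp(e_j)^c\le d\exp(-c/4q)\le1$.

When a list is given, the first case can occur only for $z$ proportional to a member of the list. Each vector satisfying (10) is found in at most $2q$ expected trials. □

**Lemma 4.2.** *Given a sum $F$ of $t$ terms of order at most $n$, one can, with probability at least $1-\delta$, rewrite it as a sum of at most $3\mu(F)^c$ terms in time polynomial in $n,d,q,t,\mu(F)^c$ and $\log(1/\delta)$.*

**Proof.** The procedure is recursive. It returns no terms if $F=0$, and one term if $F$ is a nonzero scalar. Otherwise, let $F$ have order $m\ge1$, and discard its zero terms.

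We sample $u$ by the method of Karp, Luby and Madras [14]. For the $j$th term, let $E_j$ be the set of tuples $(g_2,\ldots,g_m)$ with $g_i\cdot f_{j,i}\ne0$ for all $i\ge2$. Each $E_j$ has density $(1-1/q)^{m-1}$, and every tuple with $v\ne0$ lies in some $E_j$. Choose $j$ uniformly, and then a uniform tuple in $E_j$. Accept if $v\ne0$ and $j$ is the least index whose set contains the tuple. An accepted tuple is uniform among those with $v\ne0$, and the probability of acceptance is at least $\mu(F)/t\ge1/t$.

By Hoeffding's inequality and a union bound over the $q^d$ vectors $e$, polynomially many samples estimate every $p(e)$ within $1/(cdn)$. Apply Lemma 4.1 to the list of samples. Since $y^c$ is $c$-Lipschitz on $[0,1]$, the resulting basis satisfies $\sum_jp(e_j)^c\le1+1/n$. By (9),

$$\sum_j\mu(F[e_j])^c\le(1+1/n)\,\mu(F)^c.\tag{11}$$

If $e_1^*,\ldots,e_d^*$ is the dual basis, then

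$$F(x_1,\ldots,x_m)=\sum_je_j^*(x_1)\,F[e_j](x_2,\ldots,x_m).$$

Each $F[e_j]$ is an explicit sum of at most $t$ terms, and we rewrite it recursively.

Every nonzero function has $\mu\ge1$. By (11), each level of the recursion therefore contains at most $(1+1/n)^n\mu(F)^c\le3\mu(F)^c$ nonzero functions. This bounds both the number of terms and the number of calls. In any execution there are at most $2d^n$ calls, so it suffices to make each fail with probability at most $\delta/(2d^n)$. This costs only a polynomial factor. □

**Proof of Theorem 4.1** (*continued*). We may assume that $F\ne0$ and that its train is reduced. Call the entries of $A_{i+1}(x_{i+1})\cdots A_n(x_n)$ the *states at level $i$*. There are at most $r$ of them. Each lies in the row space of $F_{[i]}$, and so is a linear combination of the $r$ products of the last $n-i$ factors in a decomposition of $F$. Thus every state has rank at most $r$, and $\mu\le r$.

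The states at level $n$ are scalars. Suppose each state at level $i$ has been written with at most $3r^c$ terms. Multiplying by $A_i(x_i)$ writes each state at level $i-1$ with at most $3r^{c+1}$ terms, and Lemma 4.2 reduces this to $3r^c$. The state at level $0$ is $F$. The lemma is used at most $nr$ times, and we take $\delta=1/(10nr)$. □

## 5. Remarks

We have shown that a learner can output product terms for worst-case targets of unbounded order and rank, provided it may use more terms than the target. Table 1 compares this with earlier worst-case results.

Table 1. Worst-case algorithms for rank $r$, order $n$ and $d$ values per variable

| Source | Error | Number of terms | Time |
|---|---|---|---|
| [3, 15] | none | outputs an automaton | polynomial |
| [6] | none | $r$ | $2^{r^{O(1)}}\mathrm{poly}(n,d)$ |
| [21], over $\mathbb R$ | $(1+\varepsilon)\,\mathrm{opt}$ | about $(r/\varepsilon)^{n-1}$ | exponential in $n$ |
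| Theorem 3.2, over $\mathbb R$ or $\mathbb C$ | $\mathrm{opt}+\varepsilon\lVert F\rVert$ | $(nd)^{O(\log(2r/\varepsilon))}$ | polynomial in this bound and the size of the train |
| Theorem 4.1, over $\mathrm{GF}(q)$ | none | $3r^{3q\log d}$ | polynomial in this bound, $q$ and the size of the train |

Here opt is the infimum of the distances from $F$ to functions of rank at most $r$.

Bhargava, Saraf and Volkovich [5] reconstruct tensors of constant rank in polynomial time. Peleg, Shpilka and Volk [19] and Bhargava and Shringi [6] improve the dependence on the rank. These algorithms find a minimum decomposition, which ours do not, but their time bounds are at least exponential when $r$ is polynomial in $n$. Song, Woodruff and Zhong [21] allow extra terms, as we do, and achieve multiplicative error. Their bounds are intended for fixed order.

For a single term, Bakshi et al. [1] find a product state of $n$ qubits whose fidelity with an unknown quantum state is within $\varepsilon$ of optimal, in time $n^{\mathrm{poly}(1/\varepsilon)}$. Theorem 3.1 gives a much coarser approximation, but takes polynomial time on a train however small the correlation is. Harrow and Montanaro [12] prove that a unit vector with $N$ close to one is close to a product. We need the case in which $N$ is inverse polynomial. Bhangale et al. [4] prove that a bounded function with large swap norm correlates with a product function after a random restriction, with bounds independent of $n$. Theorem 3.1 requires neither boundedness nor a restriction, and Theorem 3.3 shows that dependence on $n$ is then unavoidable.

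Over finite fields, the probability that a multilinear form vanishes was used by Bhrushundi et al. [8] to bound tensor rank from below. Lemma 4.2 gives a converse, $\operatorname{rank}F\le3\mu(F)^{3q\log d}$. Its exponent has the right order: counting gives tensors of rank at least $d^{n-1}/n$, while $\mu\le\exp(n/(q-1))$ always. For $q=d=2$, the recursion produces a pseudo-Kronecker expansion in the sense of switching theory [9].

Two questions remain open. First, our decomposition over $\mathbb C$ is approximate, and the bound over $\mathrm{GF}(q)$ deteriorates with $q$. We do not know whether an exact decomposition of quasi-polynomial size can be found in quasi-polynomial time over large fields. Second, Theorem 3.3 concerns the benchmark $\Delta_r$. It does not rule out a polynomial-time algorithm that competes only with sums of $r$ terms.
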